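# Inference for Noisy Matrix Completion down to the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fan, Ma and Yan constructed confidence intervals for the entries of a noisy, partially observed low-rank matrix. Their theory requires the smallest nonzero singular value $\sigma_r$ to exceed the noise level $\tau=\sigma\sqrt{n/p}$ by a diverging factor. They left the low signal-to-noise regime open.

We show that $\sigma_r\ge(1+\epsilon)\tau$ suffices for any fixed $\epsilon>0$. Under this condition we find the limit law of a polynomial-time estimator and give a valid confidence interval for every entry. The sample size is linear in the rank up to logarithms, and the condition number is arbitrary. The variance exceeds the oracle Cramér–Rao bound, and a sharper information bound shows that this is unavoidable. That bound also gives the exact minimax constant when the incoherence parameter diverges, and shows that the threshold $\tau$ cannot be lowered.

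## 1 Introduction

### 1.1 Motivation: how weak can the signal be?

Suppose that each entry of an $n\times n$ matrix $M=U\Sigma V^\top$ of rank $r$ is revealed with probability $p$, in Gaussian noise of variance $\sigma^2$. We want a short confidence interval for a given entry $M_{ij}$.

Chen, Fan, Ma and Yan [CFMY19] obtained one by de-biasing a penalized least-squares estimate. Their estimator is approximately Gaussian with variance
$$\mathsf{se}_0^2=\frac{\sigma^2}{p}\big(\|u_i\|^2+\|v_j\|^2\big),$$
where $u_i,v_j$ are rows of $U,V$. This matches the Cramér–Rao bound of an oracle who knows all other rows of the factors. With incoherence $\mu$, condition number $\kappa$ and $\tau=\sigma\sqrt{n/p}$, their Theorem 2 assumes
$$np\gtrsim\kappa^8\mu^3r^3\log^3n,\qquad \frac{\sigma_r}{\tau}\gtrsim\kappa^4\sqrt{\mu r}\,\log n,\qquad \|u_i\|+\|v_j\|\gtrsim\frac{\tau}{\sigma_r}\kappa^3\mu r\sqrt{\frac{\log^3 n}{n}}.\tag{1.1}$$

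When $\sigma_r/\tau$ stays bounded, the empirical singular vectors make a nonvanishing angle with the true ones, so a first-order expansion around the truth fails. It is then unclear whether inference is possible, and whether the oracle bound is the right benchmark.

### 1.2 A glimpse of the results

1. **Inference down to the spectral threshold.** We find the limit law of a de-biased estimator whenever $\sigma_r\ge(1+\epsilon)\tau$ and $np\ge\mu r\,\mathrm{polylog}(n)$. There is no condition on $\kappa$, on eigengaps, or on $\|u_i\|+\|v_j\|$. Under (1.1) the law reduces to $\mathcal N(0,\mathsf{se}_0^2)$.
2. **Intervals for every entry.** They are asymptotically valid even when the limit is not Gaussian.
3. **A sharper Cramér–Rao bound.** When the other rows are unknown, the information about $u_i$ is at most about $(p/\sigma^2)(\Sigma^2-\tau^2I)_+$, rather than the oracle's $(p/\sigma^2)\Sigma^2$. Our covariance is the inverse of this bound.
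4. **A sharp transition.** Suppose $\mu\ge2$ and $\mu r\gg\log n$. Uniformly valid intervals of length $O(\sigma\sqrt{\mu r/(np)})$ exist on the class $\{\sigma_r\ge\theta\tau\}$ if and only if $\theta>1$.

## 2 Models and notation

**Ground truth.** Let $M=U\Sigma V^\top$ be a compact SVD with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. The rows of $U,V$ are $u_k,v_l\in\mathbb R^r$. The balanced factors have rows $x_k=\Sigma^{1/2}u_k$ and $y_l=\Sigma^{1/2}v_l$, so $M_{kl}=\langle x_k,y_l\rangle$.

**Observation model.** Each index belongs to $\Omega$ independently with probability $p$. We see $Y_{kl}=M_{kl}+E_{kl}$ for $(k,l)\in\Omega$, where the $E_{kl}$ are independent $\mathcal N(0,\sigma^2)$. As in [CFMY19], the parameters $r,p,\sigma$ are known.

**Incoherence.** All rows satisfy $\|u_k\|^2,\|v_l\|^2\le\nu:=\mu r/n$.

**Scales and assumptions.** Put
$$s=\sigma/\sqrt p,\qquad\tau=s\sqrt n,\qquad\ell=\log n,\qquad L=\lceil\log(e+np)\rceil .$$
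For a fixed $\epsilon>0$, our assumptions are
$$np\ge\mu r\log^2n\,\log^5(e+np),\tag{A1}$$
$$\sigma_r\ge(1+\epsilon)\,\tau.\tag{A2}$$

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The largest norm of a row or column is $\|\cdot\|_{\rm rc}$.

Limits are taken along an arbitrary sequence of instances with $n\to\infty$, so the results are uniform over all instances satisfying the assumptions. Constants in $\lesssim$ depend only on $\epsilon$. A matrix or vector is $o(1)$ if its norm is.

## 3 Inferential procedures and main results

### 3.1 Background: batches and linear de-biasing

A *batch of share $\beta$* is a data set from the observation model with $(p,\sigma^2)$ replaced by $(\beta p,\sigma^2/\beta)$. Given positive shares $\beta_t$ summing to one, the data can be turned into independent batches by treating each observed entry as follows.

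- Let $p'=1-\prod_t(1-\beta_tp)\le p$. Keep the entry with probability $p'/p$. If it is kept, draw its batch memberships from $\bigotimes_t\mathrm{Bernoulli}(\beta_tp)$, conditioned on not all being zero.
- Draw independent $\eta_t\sim\mathcal N(0,\sigma^2/\beta_t)$. The entry's value in batch $t$ is $Y_{kl}+\eta_t-\sum_{t'}\beta_{t'}\eta_{t'}$.

Unconditionally, the memberships are independent. The values are jointly Gaussian with mean $M_{kl}$ and covariance $\mathrm{diag}(\sigma^2/\beta_t)$. Hence the batches are exactly independent.

For a batch $(\Omega',Y')$ of share $\beta$ and a matrix $X$, define
$$Z(X)=X+\frac1{\beta p}\mathcal P_{\Omega'}(Y'-X),$$
where $\mathcal P_{\Omega'}$ sets the entries outside $\Omega'$ to zero. This is unbiased for $M$ when $X$ is independent of the batch.

### 3.2 Constructing the de-biased estimator

Fix the target $(i,j)$. Let $\delta=L^{-6/5}/20$ and $t_0=\lceil3\log_2n\rceil$. Each occurrence of $Z,Z',Z''$ below uses a fresh auxiliary batch. The auxiliary shares sum to $O(\delta L)=o(1)$. The remaining share goes to a main batch, whose map is $Z^{\rm main}$.

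**Step 1 (pilot).** Among matrices that agree with a batch of share $\delta$, let $P_{t_0+1}$ minimize the nuclear norm to additive accuracy $\sigma$. For $t=t_0,\dots,0$, use a batch of share $\delta\max\{2^{-t},1/\ell\}$. Obtain $P_t$ from $Z(P_{t+1})$ by discarding all singular values that are at most
$$\lambda_t=2^t\tau\sqrt\ell/\delta .$$

**Step 2 (instruments).** Delete row $i$ and column $j$ from $Z^{\rm main}(P_0)$. Let $A,B\in\mathbb R^{n\times r}$ hold the top $r$ left and right singular vectors of the result, padded with zeros in rows $i$ and $j$ respectively.

**Step 3 (core).** Use batches of share $\delta$. Set $X_0=P_0$ and $K_0=(A^\top Z(X_0)B)^{\dagger}$. For $t=1,\dots,L$, set
$$K_t=K_{t-1}+K_0\big(I-A^\top Z(X_{t-1})B\,K_{t-1}\big),\qquad X_t=Z'(X_{t-1})\,BK_tA^\top Z''(X_{t-1}).$$

**Step 4 (estimate).** With $K=K_L$, return
$$\hat x=B^\top Z^{\rm main}(X_L)^\top e_i,\qquad\hat y=A^\top Z^{\rm main}(X_L)e_j,\qquad M^{\mathsf d}_{ij}=\hat x^\top K\hat y .$$

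The procedure solves one convex program and computes $O(\log n)$ SVDs and matrix products. It does not use $\mu$, $\kappa$ or $\epsilon$.

### 3.3 Main results: distributional guarantees

Define
$$D=I-\tau^2\Sigma^{-2},\qquad\Gamma=s^2(D\Sigma)^{-1}=\frac{\sigma^2}p\big(\Sigma-\tau^2\Sigma^{-1}\big)^{-1}.$$
The matrix $\Gamma$ replaces the covariance $(\sigma^2/p)\Sigma^{-1}$ of [CFMY19]. Factors are identified only up to a change of basis, and we align them using $H_x=(B^\top V\Sigma^{1/2})^{-1}$ and $H_y=(A^\top U\Sigma^{1/2})^{-1}$.

**Theorem 1 (Low-rank factors).** *Assume (A1) and (A2). On a possibly enlarged probability space there are independent $g,g'\sim\mathcal N(0,I_r)$ such that, with probability $1-o(1)$,*
$$H_x\hat x-x_i=\Gamma^{1/2}(g+\psi),\qquad H_y\hat y-y_j=\Gamma^{1/2}(g'+\psi').$$
*Here $\|\psi\|=o_P(\sqrt r)$, and $c^\top\psi=o_P(1)$ for every deterministic unit vector $c$. The same holds for $\psi'$.*

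**Theorem 2 (Matrix entries).** *Assume (A1) and (A2). For every entry $(i,j)$,*
$$M^{\mathsf d}_{ij}-M_{ij}=T+o_P(\mathsf{se}),\qquad T=\langle x_i+\Gamma^{1/2}g,\;y_j+\Gamma^{1/2}g'\rangle-\langle x_i,y_j\rangle,$$
*where*
$$\mathsf{se}^2=\operatorname{Var}T=\frac{\sigma^2}p\sum_{c=1}^r\frac{U_{ic}^2+V_{jc}^2}{1-\tau^2/\sigma_c^2}+\|\Gamma\|_F^2 .\tag{3.1}$$
*Moreover, $\sup_t|\mathbb P(T\le t\,\mathsf{se})-\Phi(t)|\le\frac32\|\Gamma\|/\mathsf{se}$, where $\Phi$ is the standard normal distribution function.*

For $\alpha\in(0,1)$, put $z=\Phi^{-1}(1-\alpha/2)$ and
$$\hat\Lambda^2=s^2\big(\|K\hat y\|^2+\|K^\top\hat x\|^2\big),\qquad\widehat{\mathsf{se}}^2=\big(\hat\Lambda^2-s^4\|K\|_F^2\big)_+ .$$

**Corollary 1 (Confidence intervals).** *Assume (A1) and (A2).*

*(a) For every entry, the interval*
$$\Big[M^{\mathsf d}_{ij}\pm\big(z\hat\Lambda+(5+z^2/2)\,s^2\|K\|\big)\Big]$$
*covers $M_{ij}$ with probability at least $1-\alpha-o(1)$. Its length is $O_P(\mathsf{se})$. If $\|\Gamma\|_F=o(\mathsf{se})$, its length is $(2z+o_P(1))\,\mathsf{se}$.*

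*(b) If $\|\Gamma\|=o(\mathsf{se})$, then $\widehat{\mathsf{se}}/\mathsf{se}\to1$ in probability, and $[M^{\mathsf d}_{ij}\pm z\,\widehat{\mathsf{se}}]$ has coverage $1-\alpha+o(1)$.*

The condition in (b) holds whenever $\sqrt n(\|u_i\|+\|v_j\|)\,\sigma_r/\tau\to\infty$.

**Remark 1 (Comparison with [CFMY19]).** The first condition in (1.1) gives $\mu r\log^2n\lesssim(np)^{2/3}$, which implies (A1) for large $n$. The second implies (A2) and $D=I+o(1)$. The third implies $\|\Gamma\|_F\lesssim s^2\sqrt r/\sigma_r=o(\mathsf{se}_0)$. So under (1.1), both intervals have the same asymptotic coverage and length as the interval of [CFMY19].

At bounded signal-to-noise ratio the variance is different. For example, if $\Sigma=\sqrt2\,\tau I$ and $\|u_i\|^2=\|v_j\|^2=r/n$, then $\mathsf{se}^2=3\,\mathsf{se}_0^2$.

### 3.4 Lower bounds and optimality for inference

The oracle of [CFMY19] reveals the other rows of the factors. Ours reveals only their distribution.

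Let $M=\tilde U\Sigma\tilde V^\top$, where $\Sigma$ is any known positive diagonal matrix. Row $i$ of $\tilde U$ and row $j$ of $\tilde V$ are parameters $u,v\in\mathbb R^r$. All other rows are independent $\mathcal N(0,I_r/n)$. Let $\mathcal I(u,v)$ be the $2r\times2r$ Fisher information matrix of the observed data.

**Theorem 3 (Information bound).** *Suppose $\eta_0:=(n^{-1}+\|u\|^2+\|v\|^2)/p\le1$. Then, for an absolute constant $C$,*
$$\mathcal I(u,v)\preceq\frac p{\sigma^2}\,I_2\otimes\Big[(\Sigma^2-\tau^2I)_++C\eta_0^{1/5}\Sigma^2\Big].$$

The covariance for $u_i$ in Theorem 1 is
$$\Sigma^{-1/2}\Gamma\Sigma^{-1/2}=\frac{\sigma^2}p(\Sigma^2-\tau^2I)^{-1},$$
which is the inverse of the leading term.

Theorem 3 also yields bounds for deterministic matrices. For fixed $\theta>0$, let $\mathcal M_\theta$ be the class of $\mu$-incoherent rank-$r$ matrices with $\sigma_r\ge\theta\tau$. Let $\overline{\mathsf{se}}^2=2\sigma^2\mu r/(np)$, the worst case of the oracle variance $\mathsf{se}_0^2$. Define the truncated risk
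$$\mathcal R_k(\hat m)=\sup_{M\in\mathcal M_\theta}\mathbb E\min\Big\{k,\ (\hat m-M_{ij})^2/\overline{\mathsf{se}}^2\Big\}.$$

**Theorem 4 (Minimax constant and threshold).** *Assume (A1), $\mu\ge2$ and $\mu r/\log n\to\infty$.*

*(a) Let $\theta>1$. Then*
$$\lim_{k\to\infty}\liminf_{n\to\infty}\inf_{\hat m}\mathcal R_k(\hat m)\ge\frac{\theta^2}{\theta^2-1},$$
*and for every fixed $k$,*
$$\mathcal R_k(M^{\mathsf d}_{ij})\le\frac{\theta^2}{\theta^2-1}+\frac{\theta^2}{2\mu(\theta^2-1)^2}+o(1).$$
*The two bounds coincide when $\mu\to\infty$. The interval of Corollary 1(a) has length $O_P(\overline{\mathsf{se}})$ uniformly on $\mathcal M_\theta$.*

*(b) Let $\theta\le1$. If an interval $\mathsf{CI}$ has coverage at least $1-\alpha-o(1)$ uniformly on $\mathcal M_\theta$, then for every fixed $k$,*
$$\liminf_{n\to\infty}\sup_{M\in\mathcal M_\theta}\mathbb P\big(|\mathsf{CI}|\ge k\,\overline{\mathsf{se}}\big)\ge1-2\alpha .$$

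### 3.5 Some intuition

A rank-$r$ matrix satisfies
$$M=MB\,(A^\top MB)^{-1}A^\top M\tag{3.2}$$
whenever the inverse exists. So $A$ and $B$ need not be close to $U$ and $V$. Like instruments in regression, they only need to be correlated with them.

Steps 3 and 4 estimate the three factors in (3.2) from data independent of $A$ and $B$. Imperfect instruments therefore increase the variance without creating a leading-order bias. Their squared correlation with the truth is $D$, which explains (3.1).

For the lower bound, consider a component of strength $\theta\tau$. Integration by parts replaces the score of row $i$ by a sum over paths of any length $m$ that start at $i$. These sums are orthogonal and have variances at most $\theta^{2m}$. Their best average has variance at most $(\sum_{m\ge1}\theta^{-2m})^{-1}=(\theta^2-1)_+$.

## 4 Prior art

**Inference for matrix completion.** The closest works are [CFMY19] and Xia and Yuan [XY21]. The latter treats linear forms. In our notation it requires $\sigma_r/\tau\gtrsim\kappa^2\sqrt{\mu r}\log n$, a lower bound on leverage, and an entrywise consistent initial estimate. Later work allows more general noise, sampling or matrix structure [FLP22, CHLZ23, CKL23, YCF24]. To our knowledge, the entrywise limit theorems in this literature all need a diverging signal-to-noise ratio.

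**Spiked random matrices.** For fixed rank, the spectral threshold and the overlap $1-\tau^2/\sigma_c^2$ are classical [BBP05, BN12]. Versions with missing entries appear in [Nad14, DLS20, BCN20], and [DLS20] also projects new observations on empirical singular vectors. Bayes risks for the fully observed model are computed in [Mio17]. Intervals for the coordinates of a fully observed symmetric spike are given in [MV21].

What we add is inference for a specified entry of a deterministic matrix, with sparse sampling and growing rank, together with Theorems 3 and 4.

**Borrowed techniques.**

- Step 1 is a noisy version of the multiscale thresholding of Cai, Lu and You [CLY26], who obtain linear dependence on the rank in the noiseless problem. See also [JN15].
- Its starting point uses the certificate of [Che15] and the stability argument of [CP10].
- Identity (3.2) underlies the generalized Nyström method [Nak20]. Projection on weights that are merely correlated with the factors is used in [CKL23].
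- The batches combine the overlapping samples of golfing arguments (as in [Che15]) with Gaussian data fission [LDWR].
- We also use leave-one-out arguments [AFWZ20], Stein kernels [NP09], and self-avoiding path sums, which are familiar from estimation at spectral thresholds [HS17].

## 5 Architecture of the proof

Assume (A1) and (A2), and put
$$\rho=\frac{\ell}{\delta^2}\sqrt{\frac\nu p},\qquad h=\sqrt{\nu\ell}.$$
By (A1), $L\to\infty$ and $\rho\lesssim L^{-1/10}\to0$.

### 5.1 Key lemmas

The following three lemmas describe Steps 1–3 and are proved in Appendix B. Each holds with probability $1-o(1)$.

**Lemma 1 (Pilot).** *We have $\|P_0-M\|_{\rm rc}\lesssim\rho\sigma\sqrt{n/\ell}$ and $\|P_0-M\|_\infty\lesssim\rho\sigma\sqrt{np}/\ell$.*

**Lemma 2 (Instruments).** *We have $\|A\|_{2,\infty}+\|B\|_{2,\infty}\lesssim h$. Moreover, $U^\top AA^\top U$ and $V^\top BB^\top V$ both equal $D+o(1)$.*

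Rotating the columns of $A$ or $B$ changes neither the $X_t$, the aligned factors, nor the intervals. By polar decomposition we may therefore assume that $R_A=A^\top U$ and $R_B=B^\top V$ are symmetric positive definite. Since $D$ is bounded below by (A2),
$$R_A=D^{1/2}+o(1),\qquad R_B=D^{1/2}+o(1).\tag{5.1}$$

Set $Q=A^\top MB=R_A\Sigma R_B$. Let $\bar U=UR_A^{-1}$ and $\bar V=VR_B^{-1}$, with rows $\bar u_k,\bar v_l$. Then $\|Q^{-1}\|\lesssim1/\tau$, and
$$M=\bar UQ\bar V^\top,\qquad MB=\bar UQ,\qquad A^\top M=Q\bar V^\top.\tag{5.2}$$

**Lemma 3 (Core).** *We have $\|X_L-M\|_\infty=o(\sigma)$. Both $KQ$ and $QK$ equal $I+o(1)$. Moreover,*
$$|\bar u_i^\top(QKQ-Q)\bar v_j|\le o(1)\,s\|u_i\| .$$

### 5.2 The low-rank factors (proof of Theorem 1)

Let $\mathcal F$ be generated by the auxiliary batches and by the main batch outside row $i$ and column $j$. It determines $A,B,K,X_L$. Condition on $\mathcal F$ and work on the event of Lemmas 2 and 3.

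Let $\beta=1-o(1)$ be the main share, $q=\beta p$, and $W=Z^{\rm main}(X_L)-M$. By (5.2),
$$\hat x=Q^\top\bar u_i+\zeta,\qquad\hat y=Q\bar v_j+\zeta',\qquad\zeta=B^\top W^\top e_i,\qquad\zeta'=A^\top We_j .$$
Because of the zero padding, neither $\zeta$ nor $\zeta'$ involves entry $(i,j)$. They are therefore conditionally independent.

Let $b_l$ be the rows of $B$, and let $\chi$ and $E'$ be the mask and noise of the main batch. Then
$$\zeta=\sum_l\Big(1-\frac{\chi_{il}}q\Big)(X_L-M)_{il}\,b_l+\frac1q\sum_l\chi_{il}E'_{il}\,b_l .$$
The first sum is centered, and its covariance is at most $q^{-1}\|X_L-M\|_\infty^2I=o(s^2)I$.

Given the mask, the second sum is Gaussian. It can be written as $(s/\beta)\Pi^{1/2}g$, where $\Pi=q^{-1}\sum_l\chi_{il}b_lb_l^\top$ and $g\sim\mathcal N(0,I_r)$ is independent of the mask and of $\mathcal F$. Also
$$\mathbb E(\Pi^{1/2}-I)^2\preceq\mathbb E(\Pi-I)^2\preceq q^{-1}\|B\|_{2,\infty}^2I=o(1).$$

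The same argument applies to $\zeta'$. Hence
$$\zeta=s(g+\phi),\qquad\zeta'=s(g'+\phi'),\qquad\mathbb E[\phi\phi^\top+\phi'\phi'^\top\mid\mathcal F]=o(1),\tag{5.3}$$
and the pairs $(g,\phi)$ and $(g',\phi')$ are conditionally independent. Finally,
$$H_x\hat x-x_i=\Sigma^{-1/2}R_B^{-1}\zeta=\Gamma^{1/2}\,D^{1/2}R_B^{-1}(g+\phi).$$
By (5.1) and (5.3), $\mathbb E[\psi\psi^\top\mid\mathcal F]=o(1)$, and likewise for $\psi'$. Markov's inequality completes the proof. ∎

### 5.3 From factors to entries (proof of Theorem 2)

By (5.2),
$$M^{\mathsf d}_{ij}-M_{ij}=\bar u_i^\top(QKQ-Q)\bar v_j+\zeta^\top KQ\bar v_j+\bar u_i^\top QK\zeta'+\zeta^\top K\zeta' .$$
The first term is $o(\mathsf{se})$ by Lemma 3. Lemma 3 and (5.1) also give
$$sKQ\bar v_j=\Gamma^{1/2}y_j+o(\mathsf{se}),\qquad sK^\top Q^\top\bar u_i=\Gamma^{1/2}x_i+o(\mathsf{se}).\tag{5.4}$$
Since $K=(KQ)R_B^{-1}\Sigma^{-1}R_A^{-1}$, we have $s^2K=(I+o(1))\,\Gamma\,(I+o(1))$. Therefore
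$$\|s^2K-\Gamma\|_F=o(\|\Gamma\|_F),\qquad\|s^2K-\Gamma\|=o(\|\Gamma\|).\tag{5.5}$$

For independent random vectors $a,b$ and a fixed matrix $F$,
$$\mathbb E(a^\top Fb)^2\le\|\mathbb Eaa^\top\|\,\|\mathbb Ebb^\top\|\,\|F\|_F^2 .$$
Together with (5.3)–(5.5), this shows that the last three terms sum to
$$g^\top\Gamma^{1/2}y_j+x_i^\top\Gamma^{1/2}g'+g^\top\Gamma g'=T,$$
up to an error with conditional second moment $o(\mathsf{se}^2)$. The three summands of $T$ are uncorrelated, which gives (3.1). The normal approximation is proved in Appendix C. ∎

## 6 Discussion

The results locate the signal strength needed for entrywise inference and quantify the cost of estimating the other factors. Several limitations remain.

- **Form of the guarantee.** Our remainders are controlled in probability, whereas [CFMY19] gives failure probability $O(n^{-3})$. Theorem 1 concerns one row of each factor, and its alignment is an invertible matrix rather than a rotation.
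- **The procedure.** It is randomized, and Steps 2–4 are repeated for each target. The shares were chosen for the proof and not for practical sample sizes.
- **The bilinear term.** Our lower bounds account for the first term of (3.1). We do not prove that the term $\|\Gamma\|_F^2$ is optimal.
- **Logarithms and the critical window.** We do not claim that the logarithms in (A1) are necessary, and we do not treat $\epsilon\to0$.

## Appendix A. Preliminaries

Consider a batch of share $\beta$, with mask $\chi$ and noise $E'$. Put $q=\beta p$, $\sigma_\beta=\sigma/\sqrt\beta$ and $\tau_\beta=\sigma_\beta\sqrt{n/q}=\tau/\beta$. Every batch in the procedure has $\beta\ge\delta/\ell$, so
$$\ell/(nq)\le\nu\ell/q\le\rho^2.\tag{A.1}$$

Fix $X$, and let $\Delta=X-M$. Then $W:=Z(X)-M=G+S$, where
$$G_{kl}=\chi_{kl}E'_{kl}/q,\qquad S_{kl}=(1-\chi_{kl}/q)\Delta_{kl}.$$
Define
$$\xi=\|\Delta\|_{\rm rc}\sqrt{\ell/q}+(\|\Delta\|_\infty+\sigma_\beta)\,\ell/q .$$

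We use the following consequence of [BvH16, Theorem 3.1]. Suppose an $n\times n$ matrix $N$ has independent standard Gaussian entries on a fixed pattern, with at most $d$ in each row and column, and is zero elsewhere. Then, for each fixed $\eta>0$,
$$\mathbb E\|N\|\le(2+\eta)\sqrt d+C_\eta\sqrt{\log n}.\tag{A.2}$$

**Lemma 4 (Concentration).** *Fix an index $k$, vectors $a,b$, and a matrix $F$ with at most $2n$ columns. Fix matrices $A,B$ with orthonormal columns and row norms at most $h'\le1$. Each bound below holds with probability $1-O(n^{-10})$, as does its transposed version:*

*(a) $\|S\|\lesssim\xi$ and $\|G\|\lesssim\tau_\beta$;*

*(b) $\|e_k^\top WF\|\lesssim\tau_\beta\sqrt{\ell/n}\,\|F\|_F+\xi\|F\|_{2,\infty}$;*

*(c) $|a^\top Wb|\lesssim(\|\Delta\|_\infty+\sigma_\beta)\big(\sqrt{\ell/q}\,\|a\|\|b\|+(\ell/q)\|a\|_\infty\|b\|_\infty\big)$;*

*(d) $\|A^\top WB\|\lesssim h'(\tau_\beta\sqrt\ell+\xi)$.*

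*Proof.* For the contribution of $S$, the matrix Bernstein inequality gives a bound of order $\sqrt{\mathsf v\ell}+\mathsf b\ell$. The variance $\mathsf v$ and the summand bound $\mathsf b$ satisfy:

| Part | $q\mathsf v$ is at most | $q\mathsf b$ is at most |
|---|---|---|
| (a) | $\lVert\Delta\rVert_{\rm rc}^2$ | $\lVert\Delta\rVert_\infty$ |
| (b) | $\lVert\Delta\rVert_{\rm rc}^2\lVert F\rVert_{2,\infty}^2$ | $\lVert\Delta\rVert_\infty\lVert F\rVert_{2,\infty}$ |
| (c) | $\lVert\Delta\rVert_\infty^2\lVert a\rVert^2\lVert b\rVert^2$ | $\lVert\Delta\rVert_\infty\lVert a\rVert_\infty\lVert b\rVert_\infty$ |
| (d) | $\lVert\Delta\rVert_{\rm rc}^2h'^2$ | $\lVert\Delta\rVert_\infty h'^2$ |

For the contribution of $G$, take fixed weights $f_{kl}\ge0$. Bernstein's inequality gives
$$\sum\chi_{kl}f_{kl}\lesssim q\sum f_{kl}+\ell\max f_{kl}.$$
In particular, all row and column degrees are $O(nq)$. Now condition on the mask.

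Part (a) follows from (A.2) and Gaussian concentration. In (b) and (c), the Gaussian term is at most $C\sqrt\ell$ times its root mean square, which the last display controls. In (d), $A^\top GB$ is a matrix Gaussian series with variance $O(\tau_\beta^2h'^2)$, so its norm is $O(\tau_\beta h'\sqrt\ell)$. ∎

Write $\mathcal W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$. Define $\mathcal G,\mathcal M,\mathcal Z$ from $G,M,Z(X)$ in the same way.

**Lemma 5 (Delocalization).** *Fix $\eta\in(0,1)$, and let $w>0$ be deterministic with $\xi=o(w)$. Let $A,B$ hold the singular vectors of $Z(X)$ whose singular values exceed $(1+2\eta)w$. Outside an event of probability $O(n^{-8})$, the bound $\|W\|\le w$ implies*
$$\|A\|_{2,\infty}+\|B\|_{2,\infty}+\frac{\|WB\|_{2,\infty}+\|W^\top A\|_{2,\infty}}w\le C_\eta h_0,\qquad h_0=\sqrt\nu\Big(1+\frac{\tau_\beta\sqrt\ell}w\Big).$$

*Proof.* Let $\mathcal U=\mathrm{diag}(U,V)$, and fix a complex $z$ with $|z|=(1+\eta)w$. Put $\Psi=(I-\mathcal W/z)^{-1}\mathcal U$.

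Let $\mathcal W^{(k)}$ be $\mathcal W$ with row and column $k$ set to zero. Define $\Psi^{(k)}$ from it in the same way if $\|\mathcal W^{(k)}\|\le w$, and set $\Psi^{(k)}=0$ otherwise. Then $\Psi^{(k)}$ is independent of row $k$ of $\mathcal W$, and $\|\Psi^{(k)}\|_F\le C_\eta\sqrt r$.

Suppose $\|W\|\le w$. Then $\|\mathcal W^{(k)}\|\le w$, and $e_k^\top\Psi^{(k)}=e_k^\top\mathcal U$. The resolvent identity gives
$$\Psi-\Psi^{(k)}=(z-\mathcal W)^{-1}\big(e_ke_k^\top\mathcal W\Psi^{(k)}+\mathcal We_ke_k^\top\mathcal U\big).$$
Let $d_0=\max_k\|\Psi-\Psi^{(k)}\|$. Comparing $k$th rows gives $\|\Psi\|_{2,\infty}\le\sqrt\nu+d_0$, and hence $\|\Psi^{(k)}\|_{2,\infty}\le\sqrt\nu+2d_0$. Lemma 4(b), applied to real and imaginary parts, yields
$$d_0\le\frac{C_\eta}w\Big(\tau_\beta\sqrt{\nu\ell}+\xi(\sqrt\nu+2d_0)+w\sqrt\nu\Big).$$
Since $\xi=o(w)$, we obtain $\|\Psi\|_{2,\infty}\le C_\eta h_0$.

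Apply this at $n$ equally spaced points of the circle. The map $z\mapsto\Psi$ is $C_\eta$-Lipschitz in the angle, and $1/n\le h_0$, so the bound extends to the whole circle. Cauchy's estimate for $\Psi=\sum_mz^{-m}\mathcal W^m\mathcal U$ gives
$$\|\mathcal W^m\mathcal U\|_{2,\infty}\le C_\eta h_0\,((1+\eta)w)^m\qquad(m\ge0).$$

Let $\Xi=\binom AB$, and let $\hat\Sigma$ hold the retained singular values, so that $\mathcal Z\Xi=\Xi\hat\Sigma$. Then
$$\Xi-\mathcal W\Xi\hat\Sigma^{-1}=\mathcal M\Xi\hat\Sigma^{-1}=\mathcal U\Theta$$
for some $\Theta$, and the left side shows $\|\Theta\|\le2\sqrt2$. Iterating gives $\Xi=\sum_{m\ge0}\mathcal W^m\mathcal U\Theta\hat\Sigma^{-m}$. Summing the geometric series for $\Xi$ and for $\mathcal W\Xi$ proves the lemma. ∎

Below, Lemmas 4 and 5 are applied conditionally on earlier batches. Lemma 4 is used $O(n^3)$ times and Lemma 5 is used $O(\ell)$ times, so their failure probabilities sum to $o(1)$.

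## Appendix B. Proofs of the key lemmas

### B.1 Proof of Lemma 1

We show by downward induction that, for an absolute constant $C_1\ge1$,
$$\|P_t-M\|_{\rm rc}\le C_1\lambda_t\sqrt\nu,\qquad\|P_t-M\|_\infty\le C_1\lambda_t\nu.\tag{B.1}$$
The case $t=0$ gives the lemma, since $\lambda_0\sqrt\nu\le\rho\sigma\sqrt{n/\ell}$ and $\sqrt\nu\le\sqrt p/\ell$.

**Starting point.** Let $\mathcal T$ be the tangent space of the rank-$r$ matrices at $M$. We use the following result from [Che15, Section 5]. If $\Omega'$ is a Bernoulli sample of rate $q\ge C\nu\ell^2$, then with probability $1-o(1)$ both of these hold:

- $\|q^{-1}\mathcal P_{\mathcal T}\mathcal P_{\Omega'}\mathcal P_{\mathcal T}-\mathcal P_{\mathcal T}\|\le1/2$.
- Some $\Upsilon$ supported on $\Omega'$ satisfies $\|\mathcal P_{\mathcal T}\Upsilon-UV^\top\|_F\le1/(4n)$ and $\|\mathcal P_{\mathcal T^\perp}\Upsilon\|\le1/2$.

The first batch has $q=\delta p$ and meets this requirement. Let $E_0=\mathcal P_{\Omega'}E'$. With probability $1-o(1)$, we have $\|E_0\|_*\le\sqrt n\|E_0\|_F\le2n^{3/2}\sigma/\sqrt\delta$.

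The matrix $H=P_{t_0+1}-M-E_0$ vanishes on $\Omega'$. The first property therefore gives
$$\|\mathcal P_{\mathcal T}H\|_F\le\sqrt{2/q}\,\|\mathcal P_{\Omega'}\mathcal P_{\mathcal T^\perp}H\|_F\le\sqrt{2n}\,\|\mathcal P_{\mathcal T^\perp}H\|_* .$$
The matrix $M+E_0$ is feasible, and $\langle\Upsilon,H\rangle=0$. By the subgradient inequality,
$$2\|E_0\|_*+\sigma\ge\|M+H\|_*-\|M\|_*\ge\tfrac12\|\mathcal P_{\mathcal T^\perp}H\|_*-\tfrac1{4n}\|\mathcal P_{\mathcal T}H\|_F\ge\tfrac14\|\mathcal P_{\mathcal T^\perp}H\|_* .$$
Thus $\|P_{t_0+1}-M\|_F\lesssim n^2\sigma/\sqrt\delta=o(\lambda_{t_0+1}\nu)$. This proves (B.1) at $t_0+1$.

**Induction step.** Assume (B.1) at $t+1$, and write $\lambda=\lambda_t$. The choice of share gives $\tau_\beta\sqrt\ell\le\lambda$. By (A.1), $\xi\lesssim C_1\rho\lambda$. Lemma 4(a) then gives $\|W\|=o(\lambda)$.

Write $P_t=A\hat\Sigma B^\top$, with $A,B$ local to this step. Lemma 5, with $w=\lambda/2$ and $\eta=1/2$, shows that
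$$U_+=[\,U,\ WB/\lambda\,],\qquad V_+=[\,V,\ W^\top A/\lambda\,]$$
have row norms $O(\sqrt\nu)$. Their operator norms are at most $2$.

Let $J=B\hat\Sigma^{-1}A^\top$. Since $P_t=(M+W)J(M+W)$,
$$P_t-M=(MJM-M)+MJW+WJM+WJW=U_+\Theta V_+^\top,$$
where
$$\Theta=\begin{pmatrix}U^\top(MJM-M)V&\lambda U^\top MB\hat\Sigma^{-1}\\ \lambda\hat\Sigma^{-1}A^\top MV&\lambda^2\hat\Sigma^{-1}\end{pmatrix}.$$
The matrix $MB\hat\Sigma^{-1}=A-WB\hat\Sigma^{-1}$ has norm at most $2$, and so does $\hat\Sigma^{-1}A^\top M$. Hence the last three terms of the sum, and the corresponding blocks of $\Theta$, have norm $O(\lambda)$. Also $\|P_t-M\|\le\lambda+\|W\|$, so $\|MJM-M\|\lesssim\lambda$.

Therefore $\|\Theta\|\lesssim\lambda$. This gives (B.1) at $t$, with a constant that does not depend on $C_1$. ∎

### B.2 Proof of Lemma 2

Condition on $P_0$. In this proof, row $i$ and column $j$ are deleted from $M,Z,W,G$, and the matching rows are deleted from $U,V$. This does not change $A^\top U$ or $B^\top V$.

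Rescale so that $\tau_\beta=1$ for the main batch. Then $\tau=1-o(1)$, and $\sigma_r\ge\theta_0:=1+\epsilon/2$ for large $n$. We have
$$\mathcal Z=\mathcal W+\mathcal U\mathcal S\mathcal U^\top,\qquad\mathcal U=\mathrm{diag}(U,V),\qquad\mathcal S=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix},\qquad\mathcal U^\top\mathcal U=I+O(\nu).$$

Lemma 1 gives $\xi\lesssim\rho$, so $\mathcal W=\mathcal G+o(1)$ by Lemma 4(a). With probability $1-o(1)$, all degrees of the mask are $(1+o(1))d$, where $d=nq$. For each such mask, (A.2) and Gaussian concentration give $\|\mathcal G\|\le2+o_P(1)$.

**Moments.** Let $c_m$ be the $m$th moment of the semicircle law on $[-2,2]$. We claim that, for each fixed $m$,
$$\mathcal U^\top\mathcal W^m\mathcal U=c_mI+o_P(1).\tag{B.2}$$

Condition on a mask as above. The law of $\mathcal G$ is invariant under conjugation by diagonal sign matrices, so $\mathbb E\mathcal G^m$ is diagonal. A diagonal entry is a sum over closed walks that use every edge an even number of times. For odd $m$ there are none.

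For even $m$, the walks with $m/2+1$ distinct vertices number $(c_m+o(1))d^{m/2}$, and each contributes $d^{-m/2}$. The others number $O_m(d^{m/2-1})$, and each contributes $O_m(d^{-m/2})$. Hence $\mathbb E\mathcal G^m=c_mI+o(1)$.

Let $f(t)$ be the $m$th power of $t$ after clipping $t$ to $[-3,3]$. The Gaussian tail of $\|\mathcal G\|$ gives $\mathbb Ef(\mathcal G)=\mathbb E\mathcal G^m+o(1)$. It also gives $f(\mathcal G)=\mathcal G^m$ with probability $1-o(1)$.

A Lipschitz function acts on symmetric matrices as a Lipschitz map in Frobenius norm. So for a unit vector $a$, the variable $a^\top\mathcal U^\top f(\mathcal G)\mathcal Ua$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2d/C_m}$. Since $r=o(d)$, a union bound over a $1/4$-net of size $9^{2r}$ proves (B.2).

**Overlaps.** Choose $\eta\in(0,1)$ with
$$R:=(1+3\eta)(2+\eta)<\theta_0+1/\theta_0 ,$$
and work on the event $\|\mathcal W\|\le2+\eta$. Write each point of the circle $|z|=R$ as $z=\omega+1/\omega$ with $|\omega|>1$. Then $\omega$ traces a simple closed curve around $0$. Every real $t$ with $|t|\ge\theta_0$ lies outside this curve, at a distance bounded below in terms of $\epsilon$.

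By (B.2) and geometric convergence, uniformly on the circle,
$$F(z):=\mathcal U^\top(z-\mathcal W)^{-1}\mathcal U=\sum_{m\ge0}c_mz^{-m-1}I+o_P(1)=\omega^{-1}I+o_P(1).$$
So $F(z)^{-1}-\mathcal S=\omega-\mathcal S+o_P(1)$ has a bounded inverse, however large $\|\mathcal S\|$ is. By the Woodbury identity, $z-\mathcal Z$ is invertible and
$$\mathcal U^\top(z-\mathcal Z)^{-1}\mathcal U=(F(z)^{-1}-\mathcal S)^{-1}=(\omega-\mathcal S)^{-1}+o_P(1).$$

For real $|t|\ge\theta_0$, the residue at $\omega=0$ gives
$$\frac1{2\pi\mathrm i}\oint\frac{dz}{\omega-t}=\frac1{2\pi\mathrm i}\oint\frac{(1-\omega^{-2})\,d\omega}{\omega-t}=\frac1{t^2}.$$
Let $\Pi$ be the spectral projection of $\mathcal Z$ on the eigenvalues outside $[-R,R]$. Integrating the resolvent yields
$$\mathcal U^\top\Pi\,\mathcal U=I-\mathcal S^{-2}+o_P(1)=\mathrm{diag}(D,D)+o_P(1).$$
In particular, $\Pi$ has rank at least $2r$. By Weyl's inequality, at most $r$ singular values of $Z$ exceed $2+\eta$. Thus $\Pi=\mathrm{diag}(AA^\top,BB^\top)$, which proves the overlap formulas.

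Finally, the reduced signal matrix has leverage scores at most $\nu/(1-\nu)$. Lemma 5 with $w=2+\eta$ gives the row bounds. ∎

### B.3 Proof of Lemma 3

Let $m_t=\sigma(1+4^{-t}\sqrt{np}/\ell)$. We prove by induction that
$$\|X_t-M\|_{\rm rc}\lesssim\rho\sigma\sqrt{n/\ell},\qquad\|X_t-M\|_\infty\lesssim\rho m_t.\tag{B.3}$$
Lemma 1 is the case $t=0$. From earlier rounds we use only the weaker bounds $\sigma\sqrt{n/\ell}$ and $m_t$, so the constants do not accumulate.

**Noise bounds.** Let $W_t,W'_t,W''_t$ be the errors of $Z,Z',Z''$ in round $t$. Let $W_0$ be the error of the matrix $Z(X_0)$ used for $K_0$. Since $\sqrt{np}/\ell\ge1/(\rho\delta^2)$, each of these has $\xi\lesssim\tau/\delta=\tau_\beta$. By Lemma 4, each satisfies
$$\|W\|\lesssim\frac\tau\delta,\qquad\|WB\|_{2,\infty}+\|W^\top A\|_{2,\infty}\lesssim\frac{\tau h}\delta,\qquad\|A^\top WB\|\lesssim\rho\tau.\tag{B.4}$$

Now let $W$ belong to round $t\ge1$. Let $a,b$ be vectors that do not depend on its batch, with $a\in\mathrm{range}(A)$ or $b\in\mathrm{range}(B)$. Then $\|a\|_\infty\|b\|_\infty\lesssim h\|a\|\|b\|$. Since $h\sqrt{\ell/q}\le\rho$ and $m_{t-1}\le4m_t$, Lemma 4(c) gives
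$$|a^\top Wb|\lesssim\frac{m_t}\delta\sqrt{\frac\ell p}\;\|a\|\|b\|.\tag{B.5}$$

**The core.** Put $N_t=A^\top W_tB$ and $F_t=QK_tQ-Q$. Let $J=I-QK_0=N_0K_0$. By (B.4), $\|K_0\|\lesssim1/\tau$ and $\|J\|\le1/8$. The update for $K_t$ gives
$$F_0=-(I-J)N_0,\qquad F_t=JF_{t-1}-(I-J)N_tK_{t-1}Q .$$
Since $K_tQ=I+Q^{-1}F_t$ and $QK_t=I+F_tQ^{-1}$, induction yields
$$\|F_t\|\lesssim\rho\tau,\qquad K_tQ=I+O(\rho),\qquad QK_t=I+O(\rho),\qquad\|K_t\|\lesssim1/\tau.\tag{B.6}$$

Unrolling the recursion gives
$$F_t=J^tF_0-\sum_{t'=1}^tJ^{t-t'}(I-J)A^\top W_{t'}B\,K_{t'-1}Q .$$
Both $J$ and $K_{t'-1}$ are determined before round $t'$. Apply (B.5) to each summand, and use $m_{t'}\le4^{t-t'}m_t$. For all $k,l$ this gives
$$|\bar u_k^\top F_t\bar v_l|\lesssim\|u_k\|\|v_l\|\Big(8^{-t}\tau+\frac{m_t}\delta\sqrt{\frac\ell p}\Big)\lesssim\rho m_t.\tag{B.7}$$
The last step uses $\nu\tau\le\rho\sigma\sqrt{np}/\ell$ and $\nu\sqrt{\ell/p}/\delta\le\rho$.

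**The next iterate.** By (5.2),
$$X_t-M=\bar UF_t\bar V^\top+\bar UQK_tA^\top W''_t+W'_tB\,\Theta_t,\qquad\Theta_t=K_tQ\bar V^\top+K_tA^\top W''_t .$$
By (B.4) and (B.6), $\|\Theta_t\|\lesssim1/\delta$, and the columns of $\Theta_t$ have norm $O(h/\delta)$. So every row and column of each of the three terms has norm
$$O(\tau h/\delta^2)=O\big(\rho\sigma\sqrt{n/\ell}\big).$$

The entries of the first term are bounded by (B.7). Note that $K_t$ does not depend on the batch of $W''_t$, and $\Theta_t$ does not depend on the batch of $W'_t$. Hence (B.5) bounds the entries of the other two terms by a constant times
$$\frac{m_t}\delta\sqrt{\frac\ell p}\cdot\frac h\delta=\rho m_t .$$
This proves (B.3).

**Conclusion.** Since $np\le e^L$, we have $m_L\le2\sigma$. So (B.3) and (B.6) give the first two assertions of the lemma. The first inequality in (B.7) gives
$$|\bar u_i^\top F_L\bar v_j|\lesssim s\|u_i\|\big(8^{-L}\sqrt{\mu r}+\rho\big).$$
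The bracket tends to zero because $\mu r\le np\le e^L$. ∎

## Appendix C. Normal approximation and proof of Corollary 1

Let $\mathbf g=(g,g')$ and $\omega=\|\Gamma\|$. Write
$$T=c^\top\mathbf g+\tfrac12\mathbf g^\top\mathcal H\mathbf g,\qquad c=\binom{\Gamma^{1/2}y_j}{\Gamma^{1/2}x_i},\qquad\mathcal H=\begin{pmatrix}0&\Gamma\\\Gamma&0\end{pmatrix}.$$

**Normal approximation.** Since $\operatorname{tr}\mathcal H=0$, Gaussian integration by parts gives $\mathbb E[Tf(T)]=\mathbb E[\mathsf kf'(T)]$, where
$$\mathsf k=\langle c+\tfrac12\mathcal H\mathbf g,\ c+\mathcal H\mathbf g\rangle .$$
We have $\mathbb E\mathsf k=\mathsf{se}^2$ and
$$\operatorname{Var}\mathsf k=\tfrac94\|\mathcal Hc\|^2+\tfrac12\operatorname{tr}\mathcal H^4\le\tfrac94\omega^2\mathsf{se}^2 .$$
The solution of Stein's equation for a half-line satisfies $|f'|\le1$. So the Kolmogorov distance from $T/\mathsf{se}$ to $\mathcal N(0,1)$ is at most $\mathbb E|\mathsf k/\mathsf{se}^2-1|\le\frac32\omega/\mathsf{se}$. This completes the proof of Theorem 2.

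**A bound without normality.** The law of $T$ is continuous, and its median $m$ satisfies $|m|\le\mathsf{se}$. Since $\Phi(t)-\frac12\ge t/3$ on $[0,1]$, the Kolmogorov bound gives $|m|\le4.5\,\omega$.

Let $\Lambda=\|c+\mathcal H\mathbf g\|$, the norm of the gradient of $T$. Fix $z'>0$. By Gaussian isoperimetry, with probability at least $2\Phi(z')-1$ the point $\mathbf g$ is within distance $z'$ of both $\{T\le m\}$ and $\{T\ge m\}$. On this event, Taylor expansion at $\mathbf g$ gives
$$|T|\le z'\Lambda+(4.5+z'^2/2)\,\omega.\tag{C.1}$$

**Plug-in estimates.** By (5.3)–(5.5),
$$\hat\Lambda=\Lambda+o_P(\mathsf{se}),\qquad s^2\|K\|=(1+o_P(1))\,\omega,\qquad s^2\|K\|_F=(1+o_P(1))\|\Gamma\|_F .$$
The variable $\Lambda$ is $\omega$-Lipschitz in $\mathbf g$, and $\mathbb E\Lambda^2=\mathsf{se}^2+\|\Gamma\|_F^2$. The Gaussian Poincaré inequality gives
$$\Lambda=\big(\mathsf{se}^2+\|\Gamma\|_F^2\big)^{1/2}+O_P(\omega).\tag{C.2}$$
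These estimates prove the length statements in (a). With Theorem 2, they also prove (b).

For coverage in (a), note that (C.2) gives $\mathsf{se}=O_P(\Lambda+\omega)$. Fix $z'\in(0,z)$. The half-width of the interval exceeds the right side of (C.1) by at least
$$(z-z')\Lambda+\omega/2-o_P(\Lambda+\omega).$$
With probability $1-o(1)$, this margin absorbs the remainder in Theorem 2. Letting $z'\uparrow z$ completes the proof. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 3

**Setup.** Rescale so that $\sigma=1$. Put $\theta_c=\sigma_c/\tau$ and $\gamma_c=\theta_c/\sqrt{np}$.

View rows and columns as the vertices of a complete bipartite graph, and call row $i$ and column $j$ the *roots*. Let $w_a\in\mathbb R^r$ be $\sqrt n$ times the factor row at vertex $a$. The non-root vectors are standard Gaussian. For an edge $ab$, let $\chi_{ab}$ indicate that it is observed, and put
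$$e_{ab}=\chi_{ab}\Big(Y_{ab}-\sum_c\gamma_cw_{ac}w_{bc}\Big).$$
Under the model, $e_{ab}=\chi_{ab}E_{ab}$. These variables are independent of one another and of the $w$'s.

Fix a root $o$. Consider self-avoiding paths $\pi=(o=a_0,a_1,\dots,a_m)$ in which $a_1,\dots,a_m$ are not roots. Let $e_\pi$ be the product of the $e_{ab}$ along $\pi$, and define
$$S^{oc}_m=\gamma_c^m\sum_\pi e_\pi w_{a_mc}.$$
Distinct paths have distinct edge sets, and different coordinates of $w_{a_m}$ are uncorrelated. So the variables $S^{oc}_m$ are mutually orthogonal. There are at most $n^m$ paths of length $m$, so $\mathbb E(S^{oc}_m)^2\le\theta_c^{2m}$.

If all the $w$'s were observed, the score for $w_{oc}$ would be $S^{oc}_1+R^{oc}_0$. Here $R_0^{oc}=\gamma_ce_{ij}w_{o'c}$, and $o'$ is the other root. The actual score is the conditional expectation of this quantity given the data.

**Extending a path.** For a non-root $a$, the derivative of the log joint density in $w_{ac}$ is
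$$-w_{ac}+\gamma_c\sum_be_{ab}w_{bc}.$$
Take a path $\pi$ ending at $a=a_m$, and integrate by parts in $w_{ac}$ with the data held fixed. The Gaussian prior removes the boundary terms, and we obtain
$$\mathbb E[e_\pi w_{ac}\mid\text{data}]=\mathbb E\Big[\frac{\partial e_\pi}{\partial w_{ac}}+\gamma_ce_\pi\sum_be_{ab}w_{bc}\ \Big|\ \text{data}\Big].$$

Let $\pi^-$ be $\pi$ without its last edge. The derivative equals $-\gamma_ce_{\pi^-}\chi_{a_{m-1}a_m}w_{a_{m-1}c}$. Split the sum over $b$ into new non-root vertices, the vertex $a_{m-1}$, and the rest. Multiplying by $\gamma_c^m$ and summing over $\pi$ gives
$$\mathbb E[S^{oc}_m\mid\text{data}]=\mathbb E[S^{oc}_{m+1}+R^{oc}_m\mid\text{data}],\tag{D.1}$$
where
$$R_m^{oc}=\gamma_c^{m+1}\sum_\pi\Big[e_{\pi^-}\big(e_{a_{m-1}a_m}^2-\chi_{a_{m-1}a_m}\big)w_{a_{m-1}c}+{\sum_b}'e_\pi e_{a_mb}w_{bc}\Big].$$
The primed sum runs over neighbors $b\ne a_{m-1}$ of $a_m$ that are roots or lie on $\pi$.

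**Remainders.** We claim that, for $m\ge0$ and any reals $t_c$,
$$\mathbb E\Big(\sum_ct_cR_m^{oc}\Big)^2\le C(m+1)\,\eta_0\sum_ct_c^2\theta_c^{2m+2}.\tag{D.2}$$
For every vertex $b$,
$$\mathbb E\Big(\sum_ct_c\gamma_c^{m+1}w_{bc}\Big)^2\le np\,\eta_0\sum_ct_c^2\gamma_c^{2m+2}.$$
This holds by orthogonality for non-roots and by Cauchy–Schwarz for roots, since $np\,\eta_0=1+\|w_i\|^2+\|w_j\|^2$. It settles the case $m=0$.

For $m\ge1$, the first part of $R_m$ has at most $n^m$ noise monomials. They are mutually orthogonal, and each has second moment $2p^m$.

The second part has at most $(m+1)n^m$ noise monomials, each with second moment $p^{m+1}$. Two of them are orthogonal unless their edge sets coincide. An edge set occurs at most twice, once for each orientation of its cycle if it has one. Since $\gamma_c^2=\theta_c^2/(np)$, these counts give (D.2).

**Averaging over lengths.** For an integer $k\ge1$, define
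$$f_{cm}=\frac{\theta_c^{-2m}}{\sum_{m'=1}^k\theta_c^{-2m'}}\quad(1\le m\le k),\qquad\bar f_{cm}=\sum_{m'=m+1}^kf_{cm'} .$$
Then $\bar f_{cm}\le\min\{1,\theta_c^{-2m}\}\le\theta_c^{-m}$. By (D.1), the score in a direction $t\in\mathbb R^{2r}$ is the conditional expectation of
$$\sum_{o,c}t_{oc}\sum_{m=1}^kf_{cm}S_m^{oc}+\sum_{o,c}t_{oc}\sum_{m=0}^{k-1}\bar f_{cm}R_m^{oc}.$$

The first sum has second moment at most
$$\sum_{o,c}t_{oc}^2\Big(\sum_{m=1}^k\theta_c^{-2m}\Big)^{-1}\le\sum_{o,c}t_{oc}^2\Big((\theta_c^2-1)_++\frac{\theta_c^2}k\Big).$$
For $\theta_c\le1$ this inequality is immediate. For $\theta_c>1$, the reciprocal equals $\theta_c^2-1+(\theta_c^2-1)/(\theta_c^{2k}-1)$, and the last fraction is at most $1/k$.

By (D.2) and the triangle inequality, the second sum has second moment at most $Ck^3\eta_0\sum_{o,c}t_{oc}^2\theta_c^2$.

Take $k=\lceil\eta_0^{-1/5}\rceil$. Conditional expectation does not increase second moments, so the information in direction $t$ is at most
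$$\sum_{o,c}t_{oc}^2\big((\theta_c^2-1)_++C\eta_0^{1/5}\theta_c^2\big).$$
Passing from $(w_i,w_j)$ to $(u,v)$ multiplies the information by $n=p\tau^2/\sigma^2$. ∎

### D.2 Proof of Theorem 4

**Upper bounds.** Let $\theta>1$. On $\mathcal M_\theta$, formula (3.1) gives
$$\mathsf{se}^2\le\overline{\mathsf{se}}^2\Big(\frac{\theta^2}{\theta^2-1}+\frac{\theta^2}{2\mu(\theta^2-1)^2}\Big).$$
The truncated square is bounded and Lipschitz, so Theorem 2 gives the risk bound. Corollary 1(a) gives the length bound.

**A one-parameter family.** Fix $\theta'>\max\{\theta,1\}$, $c\in(1/2,1)$ and $t_\star>0$. In the model of Theorem 3, take
$$\Sigma=\theta'\tau I,\qquad u=v=\sqrt{\varphi(t)}\,e_1,\qquad\varphi(t)=c\nu+\frac{t\,\overline{\mathsf{se}}}{\theta'\tau},\qquad|t|\le t_\star .$$
Then $M_{ij}=\theta'\tau c\nu+t\,\overline{\mathsf{se}}$. Since $\overline{\mathsf{se}}/(\tau\nu)=\sqrt{2/(\mu r)}\to0$, we have $\varphi(t)=(c+o(1))\nu$.

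With probability $1-o(1)$, uniformly in $t$, two further facts hold. First, $\tilde U^\top\tilde U$ and $\tilde V^\top\tilde V$ equal $I+o(1)$. Second, every random row has squared norm at most
$$(\sqrt r+2\sqrt\ell)^2/n\le(1/2+o(1))\,\nu .$$
On this event $M\in\mathcal M_\theta$.

By (A1), $\eta_0\to0$. Theorem 3 and the chain rule bound the information for $t$ by
$$2\cdot\frac{\varphi'(t)^2}{4\varphi(t)}\cdot\frac{\tau^2}{s^2}\big(\theta'^2-1+o(1)\big)=I_0+o(1),\qquad I_0=\frac{\theta'^2-1}{c\,\theta'^2}.$$

**Part (a).** Give $t$ the density $t_\star^{-1}\cos^2(\pi t/(2t_\star))$ on $[-t_\star,t_\star]$. The van Trees inequality [GL95] bounds the Bayes mean squared error for $t$ below by
$$\big(I_0+\pi^2/t_\star^2+o(1)\big)^{-1}.$$
Clipping an estimate of $t$ to $[-t_\star,t_\star]$ makes its squared error at most the original squared error truncated at $k=4t_\star^2$. The event $M\notin\mathcal M_\theta$ contributes $o(1)$ to this bounded loss. Hence
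$$\liminf_n\inf_{\hat m}\mathcal R_k(\hat m)\ge\big(I_0+\pi^2/t_\star^2\big)^{-1}.$$
Let $t_\star\to\infty$, then $c\uparrow1$ and $\theta'\downarrow\theta$.

**Part (b).** Let $\mathbb P_t$ be the law of the data, and let $I(t)$ be the information for $t$. Then
$$\mathrm{TV}(\mathbb P_{-t_\star},\mathbb P_{t_\star})\le\frac12\int_{-t_\star}^{t_\star}\sqrt{I(t)}\,dt\le t_\star\sqrt{I_0}+o(1).$$
So under $\mathbb P_{t_\star}$, the interval contains the values of $M_{ij}$ at both endpoints with probability at least
$$1-2\alpha-t_\star\sqrt{I_0}-o(1).$$
These two values are $2t_\star\overline{\mathsf{se}}$ apart. Take $t_\star=k/2$, and let $\theta'\downarrow1$ so that $I_0\to0$. ∎
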